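# HOW FAR APART CAN THE DEGREES OF FREEDOM OF A SPLINE SMOOTHER BE?

Claude

*Autonomous unpublished manuscript*

Buja, Hastie and Tibshirani gave three definitions of the degrees of freedom of a linear smoother, $\operatorname{tr}(SS^t)$, $\operatorname{tr}(S)$ and $\operatorname{tr}(2S-S^tS)$, and suggested that any of them may be used to set the amount of smoothing. We ask how far apart they can be for smoothing splines when the design is arbitrary. In the first part of the paper we find the largest value of $\operatorname{tr}(S)$ on $n$ points, given $\operatorname{tr}(S^2)=D$, up to an error $O(D)$. For cubic splines the largest possible ratio of the two traces is $\sqrt{(\log n)/38}+O(1)$. It is attained to first order when $D=4$ and the design is sampled from Student's $t_3$ distribution. In the second part we show that for additive spline fits with $p$ predictors the ratio is $O(\sqrt{p\log n})$. For fixed $p$ this order in $n$ is exact. For large $n$ the best exponent of $p$ is $1/2$ for linear splines, and lies between $1/15$ and $1/2$ for cubic splines. As an application, minimizing the expected generalized cross-validation score is nearly optimal on every design, provided the best risk is small in a sense that depends on $p$.

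*AMS subject classifications.* Primary 62G08; secondary 65D10, 34L15.

*Key words and phrases.* Smoothing spline, additive model, degrees of freedom, effective rank, generalized cross-validation.

**1. Introduction.** Suppose that responses $y_1,\dots,y_n$, observed at design points $x_1,\dots,x_n$, are fitted by a linear smoother $\hat{\mathbf y}=S\mathbf y$. If $S$ is a least-squares projection, its rank measures the size of the model for every purpose. For other smoothers, Buja, Hastie and Tibshirani (1989, Section 2.7.3), hereafter BHT, found that three numbers share this role. The total variance of the fit is governed by $\operatorname{tr}(SS^t)$, the $C_p$ correction by $\operatorname{tr}(S)$, and the expected residual sum of squares by $\operatorname{tr}(2S-S^tS)$. BHT calibrate their examples by setting the first near 4, and recommend the second as the cheapest to compute. Both practices presume that the three numbers are comparable.

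If $S$ is symmetric with eigenvalues in $[0,1]$, then

$$\operatorname{tr}(S^2)\le \operatorname{tr}(S)\le \operatorname{tr}(2S-S^2)=2\operatorname{tr}(S)-\operatorname{tr}(S^2).$$

So the whole question is how large $\operatorname{tr}(S)$ can be when $\operatorname{tr}(S^2)=D$ is given. The general answer is $\sqrt{nD}$, attained by a multiple of the identity. We answer the question for smoothing splines, where the design is the only thing left to choose.

For regular designs the answer has long been known. The eigenvalue estimates of Utreras (1983) and Speckman (1985) show that the two traces have the same order, and for cubic splines the classical asymptotic ratio is $4/3$ [see Craven and Wahba (1979)]. Hastie and Tibshirani (1990, Appendix B) give the working rule $\operatorname{tr}(2S-S^2)\approx1.25\operatorname{tr}(S)-0.5$. For arbitrary design measures, the method of Birman and Solomyak (1967) bounds the eigenvalues from above in terms of total mass and range. There is no matching lower bound in those terms, so it does not compare the traces. Later studies of degrees of freedom, such as Kaufman and Rosset (2014) and Janson, Fithian and Hastie (2015), examine the meaning of a single definition. We know of no earlier comparison for splines that holds on all designs and improves on $\sqrt{nD}$.

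In the first part of the paper (Section 2) we show that the factor $\sqrt{n/D}$ becomes $\sqrt{\log(n/D)}$, and we find the exact leading term. Two devices in the proof come from the spectral theory of Hardy-type operators. One is the division of the line into intervals of equal operator norm [Edmunds, Evans and Harris (1988)]. The other is the use of logarithmic coordinates [Birman, Laptev and Solomyak (1998)]. The new step is to count how many intervals can contribute at a given scale, and to charge them to the eigenvalues of $S$ near 1.

In the second part (Sections 3 and 4) we treat additive models and draw some consequences for inference. Section 5 lists open problems. The longer proofs are in the Appendix.

*Notation.* The order of the penalty is $m\ge1$, so $m=2$ gives cubic splines. The letters $c$ and $C$ denote positive constants that depend only on $m$ and may change between occurrences. Eigenvalues are listed in decreasing order and padded with zeros. The operator norm is $\|\cdot\|_2$ and the Frobenius (Hilbert–Schmidt) norm is $\|\cdot\|_F$. We write $D$ for the trace of the square of the smoother under discussion, and $L=\log(en/D)$. Designs may contain ties, but every predictor takes at least $m$ distinct values.

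**2. Smoothing splines.**

2.1. *Definition and eigenvalues.* Let $W$ be the space of functions on $\mathbb R$ with $f^{(m-1)}$ locally absolutely continuous and $J(f)=\int (f^{(m)})^2<\infty$. Put $\|f\|_n^2=\sum_i f(x_i)^2$. The smoothing spline with parameter $\lambda>0$ minimizes

$$\sum_i(y_i-f(x_i))^2+\lambda J(f)$$

over $W$. Give $W$ the squared norm $\|f\|_n^2+\lambda J(f)$, and let $E:W\to\mathbb R^n$ be evaluation at the design. Then $S=EE^*$, so the eigenvalues of $S$ are

$$\theta_i=\max_{\dim U=i}\ \min_{0\ne f\in U}\frac{\|f\|_n^2}{\|f\|_n^2+\lambda J(f)}.\tag{1}$$

The first $m$ equal 1. The rest have the form $\alpha_i/(\lambda+\alpha_i)$, where $\alpha_1\ge\alpha_2\ge\cdots\ge0$ depend only on the design. As $\lambda$ increases, both traces decrease continuously from the number of distinct design points to $m$.

2.2. *Pinned splines.* Let $Z$ be a nonempty finite set of real numbers, called *pins*. Let $W_Z$ consist of the functions in $W$ whose derivatives of orders $0,\dots,m-1$ vanish on $Z$. This is a Hilbert space with squared norm $J$. Denote its reproducing kernel by $G(x,x')$, and the eigenvalues of the matrix $G=[G(x_i,x_j)]$ by $b_i$. Since $W_Z$ has codimension $r=m|Z|$, (1) gives

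$$\theta_{i+r}\le\frac{b_i}{\lambda+b_i}\le\theta_i\qquad(i\ge1).\tag{2}$$

The kernel vanishes unless both arguments lie in the same component $(a,b)$ of $\mathbb R\setminus Z$. There it is the Green function of Boggio (1905) [see Gazzola, Grunau and Sweers (2010), Section 2.6]. In one dimension this reads, for $x\le x'$,

$$G(x,x')=\frac1{(m-1)!^2}\int_0^{w}t^{m-1}(t+x'-x)^{m-1}\,dt,\qquad w=\frac{(x-a)(b-x')}{b-a}.\tag{3}$$

On a half-line the formula holds with the limiting value of $w$. Define

$$u(x)=\log\frac{x-a}{b-x},\qquad \delta(x)=\frac{(x-a)(b-x)}{b-a},\qquad g(x)=\frac{\delta(x)^{2m-1}}{(2m-1)(m-1)!^2}.$$

On a half-line, $\delta$ is the distance to the pin and $u=\pm\log\delta$, with the sign that makes $u$ increasing. Put $\Delta=u(x')-u(x)$. Then $1+(x'-x)/w=e^{\Delta}$ and $w^2=\delta(x)\delta(x')e^{-\Delta}$. Rescaling $t$ by $w$ in (3) gives

$$G(x,x')=\sqrt{g(x)g(x')}\;K\big(u(x)-u(x')\big),\tag{4}$$

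where

$$K(u)=(2m-1)e^{-(m-1/2)|u|}\int_0^1t^{m-1}(t+e^{|u|}-1)^{m-1}\,dt .$$

The function $K$ is positive, has $K\le K(0)=1$, and is a linear combination of $e^{-(l-1/2)|u|}$, $l=1,\dots,m$. Our constants are

$$\kappa=\int_{-\infty}^\infty K(u)^2\,du,\qquad \gamma=\frac{2}{(2m-1)\kappa}.$$

For linear splines, $K(u)=e^{-|u|/2}$ and $\gamma=1$. For cubic splines, $K(u)=\frac32e^{-|u|/2}-\frac12e^{-3|u|/2}$, so $\kappa=19/6$ and $\gamma=4/19$.

All our lower bounds come from the next observation.

PROPOSITION 1. *Let $S_\lambda$, $\lambda>0$, be symmetric smoothers with eigenvalues in $[0,1]$ that satisfy* (2) *for some $r$ and some fixed nonnegative definite $G\ne0$. If $D_0>r$ and $\lambda_0=\|G\|_F/\sqrt{D_0-r}$, then*

$$\operatorname{tr}(S_{\lambda_0}^2)\le D_0,\qquad \operatorname{tr}(S_{\lambda_0})\ge\sqrt{D_0-r}\;\frac{\operatorname{tr}(G)}{\|G\|_F}-D_0 .$$

PROOF. By (2), $\sum\theta_i^2\le r+\sum b_i^2/\lambda_0^2=D_0$. Also $\sum\theta_i\ge\sum(b_i/\lambda_0-b_i^2/\lambda_0^2)$. □

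For a spline on more than $D_0$ distinct points, monotonicity in $\lambda$ gives the same lower bound at the value of $\lambda$ for which $\operatorname{tr}(S^2)=D_0$.

EXAMPLE 1. *A power design.* Put a pin at 0 and take $x_i=i^{-1/(2m-1)}$, $i=1,\dots,N$. Call the resulting matrix $G_0$. Here $g(x_i)$ is proportional to $1/i$, so each unit of $u$ carries about the same share of the trace. We show in the Appendix that

$$\frac{\operatorname{tr}(G_0)^2}{\|G_0\|_F^2}\ge\frac\gamma2\log(N+1)-C.\tag{5}$$

The left side is always at least 1, so it is also at least $c\log(eN)$.

2.3. *The largest discrepancy.* For $m<D<n$, let $\Gamma(n,D)$ be the supremum of $\operatorname{tr}(S)$ over all $n$-point designs and all $\lambda$ with $\operatorname{tr}(S^2)=D$. Put

$$\Phi(D)=\max_{k=1,2,\dots}\sqrt{k(D-mk)_+}\ \le\ \frac{D}{2\sqrt m}.$$

THEOREM 2. *For all $n$ and all $D\in(m,n)$,*

$$\Big|\,\Gamma(n,D)-\Phi(D)\sqrt{\gamma\log(n/D)}\,\Big|\le CD .$$

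The theorem is proved in the Appendix.

*Interpretation.* A nearly extremal design consists of $k$ widely separated clusters, each made of Example 1 and its mirror image. The dense center of a cluster determines a polynomial of degree $m-1$, which uses $m$ units of $\operatorname{tr}(S^2)$. The remaining $D-mk$ units are spread over many small eigenvalues, whose number is of order $k\log(n/k)$. The function $\Phi$ records the best division between these two uses. The upper bound says that no other arrangement does better.

In particular, on every design and for every $\lambda$,

$$\operatorname{tr}(S)\le C\sqrt L\,\operatorname{tr}(S^2).\tag{6}$$

COROLLARY 2.1. *For cubic splines, on every design and for every $\lambda$,*

$$\frac{\operatorname{tr}(S)}{\operatorname{tr}(S^2)}\le\sqrt{\frac{\log(n/D)}{38}}+C .$$

*The supremum of this ratio over all $n$-point designs and all $\lambda$ is $\sqrt{(\log n)/38}+O(1)$.*

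PROOF. We have $\gamma/(4m)=1/38$, and $\Phi(D)=D/(2\sqrt m)$ at $D=4$. □

Thus the value $D=4$ used in BHT's examples happens to be a worst case. Moreover, the worst behavior occurs for an ordinary random sample.

PROPOSITION 3. *Fix $D\in(m,3m]$. Let $x_1,\dots,x_n$ be independent draws from Student's $t_{2m-1}$ distribution, and choose $\lambda$ so that $\operatorname{tr}(S^2)=D$. Then*

$$\frac{\operatorname{tr}(S)}{\sqrt{\gamma(D-m)\log n}}\to1\quad\text{and}\quad\frac{\operatorname{tr}(S)}{\Gamma(n,D)}\to1\qquad\text{in probability.}$$

The proof is in the Appendix. For instance, a cubic spline on a $t_3$ sample, calibrated to $\operatorname{tr}(SS^t)=4$, has $\operatorname{tr}(S)\sim\sqrt{(8/19)\log n}$.

2.4. *The tail of the spectrum.* Inequality (6) has a form that does not involve $\lambda$. It bounds the ratio that Bartlett, Long, Lugosi and Tsigler (2020) call an effective rank.

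COROLLARY 2.2. *On every design, for $1\le k\le n$,*

$$\Big(\sum_{i>k}\alpha_i\Big)^2\le Ck\log(en/k)\sum_{i>k}\alpha_i^2 .$$

PROOF. Put $h^2=\sum_{i>k}\alpha_i^2$. We may assume that $h>0$, and we take $\lambda=h/\sqrt k$. Then $D\le m+2k$ and $\alpha_{2k}\le\lambda$. The function $t\sqrt{\log(en/t)}$ increases on $(0,n]$, so (6) gives

$$\sum_{i>2k}\alpha_i\le2\lambda\operatorname{tr}(S)\le Ch\sqrt{k\log(en/k)}.$$

The terms with $k<i\le2k$ add at most $h\sqrt k$. □

**3. The additive model.**

3.1. *The smoother matrix of the fit.* Now let each observation have $p$ predictors, and minimize

$$\sum_i\Big(y_i-\sum_jf_j(x_{ij})\Big)^2+\sum_j\lambda_jJ(f_j)$$

over $f_1,\dots,f_p\in W$. By Theorem 9 of BHT, backfitting converges to a minimizer. The fitted vector $R\mathbf y$ is unique even under exact concurvity.

Let $\mathscr P\subset\mathbb R^n$ be spanned by the polynomials of degree less than $m$ in the individual predictors, and let $H$ be the orthogonal projection onto $\mathscr P$. Let $G_j$ be the matrix of Section 2.2 for predictor $j$, with a single pin at 0. Write each $f_j$ as a polynomial plus a pinned function, and minimize over the polynomials first. What remains is a ridge regression, so

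$$R=H+A(I+A)^{-1},\qquad A=(I-H)\Big(\sum_jG_j/\lambda_j\Big)(I-H).\tag{7}$$

For $p=1$ and $\lambda_1=1$, the eigenvalues of $A$ are the $\alpha_i$.

3.2. *An upper bound.* The result below allows any dependence among the predictors.

THEOREM 4. *For every design and all $\lambda_1,\dots,\lambda_p>0$,*

$$\operatorname{tr}(R)\le C\sqrt{p\log(en/D)}\;\operatorname{tr}(R^2),\qquad D=\operatorname{tr}(R^2).$$

PROOF. Let $r$ be the number of eigenvalues of $R$ above $1/2$, so that $1\le r\le4D$. Let $Q$ be the orthogonal projection onto the span of the other eigenvectors. It annihilates $\mathscr P$, so $QAQ=\sum_jA_j$, where $A_j=QG_jQ/\lambda_j$.

The nonzero eigenvalues of $QAQ$ are $\theta/(1-\theta)$ for eigenvalues $\theta\le1/2$ of $R$, and each lies between $\theta$ and $2\theta$. Since $\operatorname{tr}(A_jA_l)\ge0$, we obtain

$$\operatorname{tr}(R)\le r+\sum_j\operatorname{tr}(A_j),\qquad\sum_j\|A_j\|_F^2\le\|QAQ\|_F^2\le4D.\tag{8}$$

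Fix $j$, and let $\alpha_i$ be the eigenvalues of the matrix $A$ in (7) when predictor $j$ is used alone. The matrix $A_j$ is a compression of that matrix to a subspace of codimension $r$. Hence its $i$th eigenvalue lies between $\alpha_{i+r}$ and $\alpha_i$. By Corollary 2.2,

$$\operatorname{tr}(A_j)\le\sqrt r\,\|A_j\|_F+\sum_{i>r}\alpha_i\le C\sqrt{r\log(en/r)}\,\|A_j\|_F\le C\sqrt{DL}\,\|A_j\|_F .$$

Sum over $j$, and apply the Cauchy–Schwarz inequality and (8). □

3.3. *Lower bounds.* Let $\Psi(n,p)$ be the supremum of $\operatorname{tr}(R)/\operatorname{tr}(R^2)$ over all designs and all smoothing parameters.

THEOREM 5. *If $n\ge mp^2$, then*

$$c\,p^{\eta}\sqrt{\log(en)}\le\Psi(n,p)\le C\sqrt{p\log(en)},$$

*where $\eta=1/2$ for $m=1$, $\eta=1/15$ for $m=2$, and $\eta=0$ for $m\ge3$.*

We prove the lower bound in the Appendix. For linear splines the theorem gives the exact order in both $n$ and $p$. For cubic splines it shows that some power of $p$ is unavoidable, but it does not determine the power.

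The two cases differ for a simple reason. For linear splines, all $p$ predictors can carry separate copies of Example 1 at the cost of one common intercept. For cubic splines each copy also needs a slope, and the slopes must be shared. Our example achieves this with exactly collinear predictors.

**4. Remarks on inference.** Assume that $\mathbf y=\mathbf f+\boldsymbol\varepsilon$, where $\mathbf f$ is arbitrary and the errors are uncorrelated with mean 0 and variance $\sigma^2>0$. A single smoothing spline is the case $p=1$.

4.1. *Standard error bands.* The sampling covariance of the fit is $\sigma^2R^2$. The posterior covariance in the Bayesian model of Wahba (1983) is $\sigma^2R$. By Theorem 4, the root mean square widths of the two kinds of pointwise band differ by a factor of at most $C(pL)^{1/4}$ on every design.

4.2. *Generalized cross-validation.* For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_p)$, define the standardized risk and the standardized expected GCV score by

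$$\rho(\boldsymbol\lambda)=\frac{E\|R\mathbf y-\mathbf f\|^2}{n\sigma^2},\qquad V(\boldsymbol\lambda)=\frac{nE\|\mathbf y-R\mathbf y\|^2}{\sigma^2(n-\operatorname{tr}R)^2}-1 .$$

Put $\mu_1=\operatorname{tr}(R)/n$ and $\mu_2=\operatorname{tr}(R^2)/n$. Expanding the two expectations gives

$$\rho\ge\mu_2,\qquad V=\frac{\rho-\mu_1^2}{(1-\mu_1)^2}.\tag{9}$$

Craven and Wahba (1979) and Golub, Heath and Wahba (1979) observed that $V$ tracks $\rho$ when $\mu_1$ and $\mu_1^2/\mu_2$ are small. For splines, the condition on $\mu_1^2/\mu_2$ has been verified through eigenvalue estimates for regular designs. Theorem 4 removes the need for regularity.

THEOREM 6. *There are constants $c$ and $C$, depending only on $m$, such that the following holds for every design and every $\mathbf f$. Suppose that $\rho'=\rho(\boldsymbol\lambda')\le1$ and $\epsilon=p\rho'\log(e/\rho')\le c$. Then*

$$V(\boldsymbol\lambda)\le V(\boldsymbol\lambda')\quad\text{implies}\quad\rho(\boldsymbol\lambda)\le(1+C\epsilon)\rho' .$$

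In particular, a minimizer of $V$ has asymptotically minimal risk along any sequence of problems in which the minimal risk makes $\epsilon\to0$.

PROOF. Theorem 4 says that $\mu_1^2\le\mu_2\psi(\mu_2)$, where $\psi(t)=C_*pt\log(e/t)$ is increasing on $(0,1]$ and $C_*$ depends only on $m$. At $\boldsymbol\lambda'$ we have $\mu_2\le\rho'\le\epsilon$, and so $\mu_1\le C\epsilon$. For small $c$, (9) then gives

$$V(\boldsymbol\lambda')\le(1+C\epsilon)\rho'\le2\rho' .$$

We claim that $\mu_2(\boldsymbol\lambda)\le5\rho'$. By (9),

$$V\ge v:=\frac{\mu_2-\mu_1^2}{(1-\mu_1)^2}=\frac{n\sum w_i^2}{(\sum w_i)^2}-1,$$

where the $w_i$ are the eigenvalues of $I-R$. Along the ray $t\boldsymbol\lambda$, the nonzero $w_i$ are proportional to $z_i=1/(t+a_i)$ for fixed $a_i\ge0$. The derivative of $\log(1+v)$ in $t$ is therefore

$$2\frac{\sum z_i^2}{\sum z_i}-2\frac{\sum z_i^3}{\sum z_i^2}\le0 .$$

As $t\to\infty$, $\mu_2(t\boldsymbol\lambda)$ tends to $\dim(\mathscr P)/n\le\rho'$. If the claim fails, we can thus choose $t>1$ with $\mu_2(t\boldsymbol\lambda)=5\rho'$. For small $c$ this gives the contradiction

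$$V(\boldsymbol\lambda)\ge v(t\boldsymbol\lambda)\ge5\rho'(1-5C_*\epsilon)>2\rho' .$$

With the claim in hand, (9) gives $V(\boldsymbol\lambda)\ge\rho(\boldsymbol\lambda)(1-5C_*\epsilon)$, and the result follows. □

REMARK. Theorem 6 concerns the expected score. Li (1986) studies the minimizer of the observed score for a single parameter. His condition on the eigenvalues is that $(\sum_{i>k}\alpha_i)^2/(n\sum_{i>k}\alpha_i^2)\to0$ whenever $k/n\to0$. Corollary 2.2 shows that this condition holds for every sequence of designs.

**5. Discussion.** The main findings are as follows.

1. For a smoothing spline, the three definitions of degrees of freedom agree on every design within a factor of order $\sqrt{\log(en/D)}$. The worst case is known up to an error $O(D)$.
2. The logarithm cannot be removed, even for independent sampling from a fixed distribution.
3. For additive spline fits the factor is at most of order $\sqrt{p\log(en/D)}$. This suffices to justify the expected GCV score without conditions on the design.

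The leading coefficient is small. The quantity $\sqrt{\log(n/D)/38}$ passes the classical value $4/3$ only when $n/D>e^{67}$. At practical sample sizes the $O(D)$ term therefore matters more, and we have not evaluated its constant. Several questions remain.

(i) What is the best constant in the $O(D)$ term for cubic splines?

(ii) What is the correct exponent of $p$ in Theorem 5 when $m\ge2$?

(iii) Does a logarithmic bound hold for thin-plate splines? Our proof relies on the fact that a pin disconnects the line.

## APPENDIX

**A.1. Proofs of results in Section 2.** Put $\phi(v)=K(v/(2m-1))^2$, so that $\int\phi=2/\gamma$. Both $\phi$ and $|\phi'|$ are at most $Ce^{-|v|/(4m)}$.

PROOF OF (5). After removing a constant factor from $G_0$, (4) gives

$$\operatorname{tr}(G_0)=H_N:=\sum_{i\le N}\frac1i,\qquad\|G_0\|_F^2=\sum_{i\le N}\frac1i\sum_{j\le N}F_i(j),$$

where $F_i(t)=\phi(\log(t/i))/t$. We have $|F_i'(t)|\le C(t/i)^{1/(4m)}t^{-2}$, so

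$$\sum_{j\ge1}F_i(j)\le\int_1^\infty F_i+F_i(1)+\int_1^\infty|F_i'|\le\frac2\gamma+Ci^{-1/(4m)} .$$

Hence $\|G_0\|_F^2\le(2/\gamma)H_N+C$. Since $H_N\ge\log(N+1)$, (5) follows. □

PROOF OF THEOREM 2, LOWER BOUND. The bound is trivial if $n<4D$. Otherwise let $k$ attain the maximum in $\Phi(D)$, and put $N=\lfloor n/(2k)\rfloor$. Place pins at $z_l=l\tau$ for $l=1,\dots,k$, and design points at

$$z_l\pm i^{-1/(2m-1)},\qquad i=1,\dots,N .$$

Put any remaining observations at a pin. For large $\tau$ there are more than $D$ distinct design points.

As $\tau\to\infty$, (4) shows that $G$ tends to a direct sum of $2k$ copies of $G_0$ and a zero block. By (5), for large $\tau$,

$$\operatorname{tr}(G)^2/\|G\|_F^2\ge k\{\gamma\log(n/D)-C\}.$$

Now apply Proposition 1 with $r=mk$ and $D_0=D$. □

PROOF OF THEOREM 2, UPPER BOUND. By rescaling $x$ we may take $\lambda=1$.

*Step 1: Choice of pins.* Let $\beta(a,b)$ be the largest eigenvalue of the matrix (3) formed from the design points in $(a,b)$, or 0 if there are none. By (3), it is continuous in $b$, also at $b=\infty$ when $a$ is finite. It vanishes when $b$ is close enough to $a$, and $\beta(-\infty,b)\to\infty$ as $b\to\infty$.

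Choose $z_1$ with $\beta(-\infty,z_1)=1$. Given $z_l$, stop if $\beta(z_l,\infty)\le1$. Otherwise choose a finite $z_{l+1}$ with $\beta(z_l,z_{l+1})=1$.

The interval to the left of each pin supports a nonzero $f\in W$ with $\|f\|_n^2=J(f)$. These intervals are disjoint, so (1) gives $\theta_l\ge1/2$ whenever $z_l$ exists. Hence the process stops, and the set $Z$ of pins satisfies

$$|Z|\le4D,\qquad b_1\le1,\qquad\operatorname{tr}(S)\le4mD+\operatorname{tr}(G).\tag{10}$$

The last inequality comes from (2).

Write $g_i=G(x_i,x_i)$, which is $g(x_i)$ off the pins and 0 on them. Let $I$ be a set of observations in one component whose $u$-coordinates lie in an interval of length 1. Test $b_1\le1$ on the vector with entries $\sqrt{g_i}$ for $i\in I$ and 0 elsewhere. By (4),

$$\sum_{i\in I}g_i\le\frac1{\min_{|u|\le1}K(u)}=C.\tag{11}$$

*Step 2: Sides and anchoring.* Cut each bounded component at its midpoint. This leaves $2|Z|$ *sides*, each extending to the left or right from a pin. Assign an observation at a midpoint to one of its two sides.

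On a given side, let $s$ denote distance from the pin. Then $s/2\le\delta\le s$, and a range $[s_1,s_2]$ has $u$-length at most $\log(s_2/s_1)+\log2$. Since $g_i\le1$, every observation has $s_i\le C_0$ for a constant $C_0$. Let $\omega$ be the smaller of $C_0$ and the length of the side.

For a polynomial $q$ of degree less than $m$, let $|q|$ be the Euclidean norm of its coefficients. Call the side *anchored at* $h\in(0,\omega]$ if

$$h^{2m-1}\sum_{s_i\le h}q(s_i/h)^2\ge|q|^2\qquad\text{for all such }q,$$

where the sum runs over the observations of that side. Replacing $q(t)$ by $q(ht/h')$ multiplies $|q|$ by at least $(h/h')^{m-1}$ when $h'\ge h$. So anchoring at $h$ implies

$$h'^{\,2m-1}\sum_{s_i\le h}q(s_i/h')^2\ge\frac{h'}{h}\,|q|^2\qquad(h'\ge h).\tag{12}$$

Let $h_0>0$ be the infimum of the scales at which the side is anchored, or $h_0=\omega$ if there are none. By (12), the side is anchored at every $h\in(h_0,\omega]$. We claim that

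$$\sum_{s_i\le h_0}g_i\le C.\tag{13}$$

The side is not anchored at $h=h_0/2$. So some $q$ with $|q|=1$ has $h^{2m-1}\sum_{s_i\le h}q(s_i/h)^2<1$. Factor it as $q(t)=q_0\prod(t-\zeta)$, and note that $|q_0|\prod(1+|\zeta|)\ge1$.

If $t\in(0,1]$ lies outside $[|\zeta|/2,2|\zeta|]$, then

$$|t-\zeta|\ge\tfrac12\max(t,|\zeta|)\ge\tfrac14t(1+|\zeta|).$$

Hence $|q(t)|\ge(t/4)^{m-1}$ on $(0,1]$, except on at most $m-1$ intervals whose endpoints have ratio 4. Off those intervals,

$$g_i\le Cs_i^{2m-1}\le Ch^{2m-1}q(s_i/h)^2,$$

and these terms sum to at most $C$. The exceptional intervals and the range $[h_0/2,h_0]$ have bounded $u$-length, so (11) covers them. This proves (13).

*Step 3: The total length of the anchored ranges.* On each side, take the $u$-interval corresponding to $s\in[h_0,\omega]$. Let $\mathscr E$ be the union of these intervals, with a separate copy of the $u$-axis for each component.

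Let $k$ be the largest integer with $\theta_{mk}\ge L/(L+1)$. Since $\theta_m=1$ and $L\ge1$, we have $1\le k$ and $mk\le4D$. We shall show that

$$|\mathscr E|\le\frac{2kL}{2m-1}+CD\log(eL).\tag{14}$$

Fix a smooth function $\chi$ that is supported in $(-1,1)$ and equals 1 on $[-1/2,1/2]$. Choose $C_1\ge2$ such that $J(q\chi)\le C_1|q|^2$ for all $q$ of degree less than $m$, and put $\Lambda=2C_1L$. Call a side *deep at* $h$ if $\Lambda h_0\le h\le\omega$. Let $d(h)$ be the number of sides that are deep at $h$.

Consider a side that extends to the right of a pin $z$ and is deep at $h$. It is anchored at $2h_0\le h/2$. For $f(x)=(q\chi)((x-z)/h)$, (12) gives

$$\|f\|_n^2\ge\frac\Lambda2h^{1-2m}|q|^2\ge L\,J(f).$$

These functions form an $m$-dimensional space supported in $(z-h,z+h)$. The next pin is at least $2h$ to the right of $z$. So the spaces belonging to different such sides have disjoint supports, and by (1) there are at most $k$ such sides. The same holds for sides extending to the left. Thus $d(h)\le2k$.

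Taking $q=1$ in the definition of anchoring shows that a side deep at $h$ contains at least $h^{1-2m}$ observations. Thus we also have $d(h)\le nh^{2m-1}$. It follows that

$$\begin{aligned}|\mathscr E|&\le2|Z|\log(2\Lambda)+\int_0^{C_0}\min\{2k,nh^{2m-1}\}\,\frac{dh}h\\&\le CD\log(eL)+\frac{2k}{2m-1}\{1+\log_+(Cn/k)\}.\end{aligned}$$

Finally, $k\log_+(Cn/k)\le kL+k\log_+(CD/k)\le kL+CD$. This proves (14).

*Step 4: A test operator.* For a point $x\notin Z$ with coordinate $u$, let $e_u=G(x,\cdot)/\sqrt{g(x)}$, a unit vector in $W_Z$. By (4), $\langle e_u,e_{u'}\rangle=K(u-u')$ within a component, and the inner product is 0 between components. Define two nonnegative operators on $W_Z$:

$$B=\sum_{i:\,x_i\notin Z}g_i\,e_{u(x_i)}\otimes e_{u(x_i)},\qquad T=\frac1\kappa\int_{\mathscr E}e_u\otimes e_u\,du .$$

The eigenvalues of $B$ are the $b_i$. The nonzero eigenvalues of $T$ are those of the integral operator on $L^2(\mathscr E)$ with kernel $\langle e_u,e_{u'}\rangle/\kappa$. Therefore, by (14),

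$$\|T\|_2\le\frac1\kappa\int K=C,\qquad\|T\|_F^2\le\frac{|\mathscr E|}\kappa\le\gamma kL+CD\log(eL).\tag{15}$$

If $u$ lies in the interval $[u_1,u_2]\subset\mathscr E$ of some side, then

$$\langle e_u,Te_u\rangle\ge\frac1\kappa\int_{u_1}^{u_2}K(u-v)^2\,dv\ge1-Ce^{-(u-u_1)}-Ce^{-(u_2-u)} .$$

By (11), the two exponential terms, weighted by $g_i$ and summed over the observations in $[u_1,u_2]$, total at most $C$. The other observations of the side are covered by (13). Summing over the sides gives

$$\operatorname{tr}(G)\le\operatorname{tr}(BT)+CD.\tag{16}$$

*Step 5: Conclusion.* Let $t_i$ be the eigenvalues of $T$. Since $b_i\le1$, (2) gives $b_i\le\theta_i+2\theta_i^2$. By von Neumann's trace inequality and (15),

$$\operatorname{tr}(BT)\le\sum_ib_it_i\le CD+\Big(\sum_{i>mk}\theta_i^2\Big)^{1/2}\|T\|_F .\tag{17}$$

Each of the first $mk$ eigenvalues has $\theta_i^2\ge1-2/L$, so

$$\sum_{i>mk}\theta_i^2\le(D-mk)_++8D/L .$$

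By definition $k(D-mk)_+\le\Phi(D)^2$. We also have

$$D(D-mk)_+\le D(D-m)\le8m\,\Phi(D)^2 .$$

To see the last inequality, use the integer 1 in the definition of $\Phi$ if $D\le4m$, and $\lfloor D/(2m)\rfloor$ otherwise. Combining these bounds with (15) gives

$$\Big(\sum_{i>mk}\theta_i^2\Big)\|T\|_F^2\le\Phi(D)^2\{\gamma L+C\log(eL)\}+CD^2 .$$

The square root of the right side is at most $\Phi(D)\sqrt{\gamma\log(n/D)}+CD$. Together with (10), (16) and (17), this proves the theorem. □

PROOF OF PROPOSITION 3. For $D\le3m$ we have $\Phi(D)^2=D-m$. By Theorem 2 and Proposition 1, it is enough to show that, with a single pin at 0,

$$\frac{\operatorname{tr}(G)^2}{\|G\|_F^2}=(\gamma+o_P(1))\log n .$$

Put $\xi_i=|x_i|^{2m-1}$. Up to a constant factor in $G$,

$$\operatorname{tr}(G)=\sum_i\xi_i,\qquad\|G\|_F^2=\sum_i\xi_i^2+\sum_{i\ne j}h_{ij},$$

where $h_{ij}=\xi_i\xi_j\,\phi(\log\xi_i-\log\xi_j)\,1\{x_ix_j>0\}$.

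On either half-line, weight the law of $v=\log\xi_1$ by $\xi_1$. The resulting measure has a bounded density, which decays exponentially as $v\to-\infty$ and tends to some $a>0$ as $v\to\infty$.

Let $\tau=n\sqrt{\log n}$. Then $P(\max\xi_i>\tau)\le Cn/\tau\to0$, so we may discard any observation with $\xi_i>\tau$ by setting its terms to 0. After this truncation,

$$E\xi_1\sim2a\log n,\qquad E\xi_1^2\le C\tau,\qquad Eh_{12}\sim2a^2(2/\gamma)\log n .$$

Chebyshev's inequality gives $\operatorname{tr}(G)=(2a+o_P(1))n\log n$. Markov's inequality gives $\sum\xi_i^2=o_P(n^2\log n)$.

Moreover $Eh_{12}^2\le C\tau^2$ and $E(h_{12}\mid x_1)\le C\xi_1$. The variance of $\sum_{i\ne j}h_{ij}$ is therefore at most $C(n^2\tau^2+n^3\tau)=O(n^4\log n)$. Hence $\|G\|_F^2=(4a^2/\gamma+o_P(1))n^2\log n$, as required. □

**A.2. Proofs of results in Section 3.**

PROOF OF THEOREM 5. The upper bound is Theorem 4. For the lower bound, take all $\lambda_j$ equal to $\lambda$, put $G=\sum_jG_j$, and let $r$ be any integer with $r\ge\dim\mathscr P$. By (7) and interlacing, the eigenvalues of $R$ satisfy (2). Proposition 1 with $D_0=2r$ gives

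$$\Psi(n,p)\ge\frac{\operatorname{tr}(G)}{2\sqrt r\,\|G\|_F}-1 .$$

Since also $\Psi(n,p)\ge1$,

$$\Psi(n,p)\ge\frac{\operatorname{tr}(G)}{4\sqrt r\,\|G\|_F}.\tag{18}$$

In both designs below we take $N=\lfloor n/p\rfloor$ and put any unused observations at the origin. The assumption on $n$ gives $N\ge m$ and $\log(eN)\ge c\log(en)$.

(a) *A star design.* Place $N$ observations on each of the $p$ positive coordinate axes, at the distances of Example 1. Apart from zero rows and columns, $G=I_p\otimes G_0$. We may take $r=1+p(m-1)$. Then (5) and (18) give

$$\Psi(n,p)\ge c\sqrt{p\log(en)/r}.$$

This proves the theorem for $m=1$, for $m\ge3$, and for $m=2$ with $p<8$.

(b) *Shared slopes.* Let $m=2$ and $p\ge8$. Choose a prime $q$ with $p^{1/3}/2\le q\le p^{1/3}$. It is enough to use $q^3$ predictors. The others can be copies of the first, with smoothing parameters chosen to leave the sum in (7) unchanged.

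Index the predictors by $v\in\mathbb F_q^3$, and put $k=\lceil q^{3/5}\rceil\le q$. For $a=1,\dots,k$, let $P_a$ be the 0–1 matrix whose $(v,v')$ entry indicates that $v-v'$ is a multiple, possibly zero, of $(1,a,a^2)$. Set

$$M=\sum_a(P_a-I),\qquad X=I+\frac Mk=\frac1k\sum_aP_a .$$

Then $M$ is a symmetric 0–1 matrix with zero diagonal, and $X$ has rank at most $kq^2$.

Index the observations by pairs $(v',i)$ with $i\le N$. Give predictor $v$ the value $X_{vv'}\,i^{-1/3}$ at observation $(v',i)$. Because of the rank of $X$, we may take $r=1+kq^2\le Cq^{13/5}$.

Predictor $v$ sees the design of Example 1 on the observations with $v'=v$. It sees that design shrunk by the factor $1/k$ on each block with $M_{vv'}=1$, and it is 0 elsewhere. The pinned cubic kernel is homogeneous of degree 3. Separate the two groups of observations in the quadratic form of $G_v$, using $\|f+f'\|^2\le2\|f\|^2+2\|f'\|^2$, and sum over $v$. This gives

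$$\operatorname{tr}(G)\ge q^3\operatorname{tr}(G_0),\qquad G\le2(I+k^{-3}M^2)\otimes G_0,\tag{19}$$

where the second inequality is in the nonnegative definite order.

The characters of $\mathbb F_q^3$ diagonalize $M$. The character indexed by $\xi$ has eigenvalue $qn_\xi-k$, where $n_\xi$ counts the $a\le k$ with $\xi_1+\xi_2a+\xi_3a^2=0$ in $\mathbb F_q$. Here $n_0=k$, and $n_\xi\le2$ for $\xi\ne0$. Also $n_\xi>0$ for at most $kq^2$ values of $\xi$. Hence

$$k^{-6}\operatorname{tr}(M^4)\le k^{-6}\{k^4q^4+kq^2(2q)^4+q^3k^4\}\le18q^3 .$$

By (19), $\|G\|_F\le Cq^{3/2}\|G_0\|_F$. Now (5) and (18) give

$$\Psi(n,p)\ge c\sqrt{q^{3}\log(en)/q^{13/5}}\ge c\,p^{1/15}\sqrt{\log(en)}.\qquad\square$$
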